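# A Short Proof of the Sensitivity Theorem for Bottleneck Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the weights of a bottleneck assignment problem are uncertain, it is useful to know how far they can all move before a given assignment stops being optimal. Michael, Wood, Manzie and Shames proved that, under a uniqueness assumption, a greedy algorithm finds the lexicographically largest intervals of such perturbations. We give a short, self-contained proof of their theorem. The number computed in each iteration is the largest value that can be given to all undetermined bounds at once, and from this observation a single induction yields allowability, optimality, uniqueness and termination. Exclusive sets, the reformulation theorem and the monotonicity lemma of the original proof are not needed. The companion result on bottleneck edges follows from the same argument.

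## 1. Introduction

The bottleneck assignment problem asks for a matching of agents to tasks whose heaviest edge is as light as possible. If the weights are completion times and the agents work in parallel, such a matching finishes all the tasks earliest. The weights are often only estimates, so one would like to attach an interval to each of them, with the guarantee that the matching stays optimal while every weight stays in its interval.

Widening one interval may force another to shrink. Michael et al. (2022) resolve this conflict lexicographically: the smallest perturbation bound is made as large as possible, then the next smallest, and so on. Their main theorem, Theorem 4 of the arXiv version whose numbering we use, states that a sequence of bottleneck computations finds these intervals. The theorem and the algorithm are theirs. The contribution of this paper is a simpler proof.

### 1.1 Literature Review

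The largest uniform perturbation bound, or stability radius, is studied by Sotskov et al. (1995), and Chakravarti and Wagelmans (1998) compute it for min-sum and min-max objectives. Hladík (2011) constructs maximal individual tolerances for simultaneous perturbations of linear programs. Jäger and Turkensteen (2024) treat combinatorial problems, including bottleneck problems, but measure a simultaneous perturbation by its total size. Michael et al. (2019) give individual intervals for the bottleneck assignment problem, without lexicographic optimality.

The closest work is Michael et al. (2022), which contains the only earlier proof of the theorem known to us. That proof has four parts:

1. Bottleneck edges are characterised through auxiliary "exclusive sets" (their Lemma 1).
2. The problem is reformulated over families of such sets (their Theorem 3).
3. A case analysis of the updates shows that bounds are determined in non-decreasing order (their Lemma 3 and appendix).
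4. The output is compared inductively with an optimum, and exclusive sets are recovered to show that it is allowable.

We keep the idea of comparing the run with an optimum. We also use the same extreme perturbations, which raise one weight and lower all others, and which are familiar from minmax regret bottleneck problems (Averbakh, 2000). The saving comes from reading the algorithm as *progressive filling*, the standard procedure for max-min fair allocation (Bertsekas and Gallager, 1992; Radunović and Le Boudec, 2007). Lemma 2 makes this precise and supplies a complete allowable array at every iteration. The optimum can then be compared with that array rather than with the final output. Nothing needs to be known about later iterations, so the monotonicity analysis and the final allowability check both disappear. No result from the cited works is used in the proofs.

### 1.2 Organisation of Paper

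Section 2 states the problem and gives a test for allowability. The main theorem is proved in Section 3, and Section 4 deduces its counterpart for bottleneck edges. Section 5 counts the iterations, and Section 6 concludes.

## 2. Preliminaries and Problem Formulation

Consider a finite bipartite graph with vertex classes $\mathcal V_1,\mathcal V_2$, where $|\mathcal V_1|\ge|\mathcal V_2|\ge1$, edge set $\mathcal E$, and real edge weights $W=(w_e)$. Forbidden pairs, often written with weight $+\infty$, are left out of $\mathcal E$. An *assignment* is a matching $M\subseteq\mathcal E$ that covers $\mathcal V_2$. A *bottleneck assignment* minimises $\max_{f\in M}w_f$, and a *bottleneck edge* is a heaviest edge of some bottleneck assignment. We use the same terms for perturbed and auxiliary weights, which may be $\pm\infty$. Throughout, $\Pi$ is a given bottleneck assignment for $W$.

**Definition 1 (Allowable Array).** An *array* $\Lambda$ consists of intervals $[-\underline\lambda_e,\overline\lambda_e]$, $e\in\mathcal E$, and is identified with its vector of $2|\mathcal E|$ *bounds* $\underline\lambda_e,\overline\lambda_e\in[0,\infty]$. We write $P\in\Lambda$ if each entry of the perturbation $P$ lies in the corresponding interval. The array is *allowable* if $\Pi$ is a bottleneck assignment for $W+P$ whenever $P\in\Lambda$.

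**Definition 2 (Lexicographic Order).** Let $\rho_k(\Lambda)$ be the $k$-th smallest bound of $\Lambda$, counted with multiplicity. We write $\Lambda\succ\Gamma$ if $\rho_k(\Lambda)>\rho_k(\Gamma)$ at the first index $k$ where they differ.

Equivalently, the smallest value that occurs a different number of times in the two arrays occurs less often in $\Lambda$. Bounds common to both arrays can therefore be ignored in a comparison. We reserve $\Lambda\le\Gamma$ for the coordinatewise order.

**Problem 1.** Find a lexicographically largest allowable array.

### 2.1 Separated Pairs

We say that $\Lambda$ *separates* an ordered pair $(e,f)$ of distinct edges if

$$\overline\lambda_e+\underline\lambda_f\le w_f-w_e. \tag{1}$$

This means that $f$ at its lowest is at least as heavy as $e$ at its highest.

**Lemma 1.** *An array $\Lambda$ is allowable if and only if*

$$\text{for each } e\in\Pi \text{ and each assignment } M\not\ni e,\quad \Lambda \text{ separates } (e,f) \text{ for some } f\in M. \tag{2}$$

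*Proof.* Suppose that $\Lambda$ is allowable, and take $e$ and $M$ as in (2). Raise $e$ by $\overline\lambda_e$ and lower every other edge $f$ by $\underline\lambda_f$. Since $\Pi$ remains optimal and contains $e$, some $f\in M$ is now at least as heavy as $e$. This is (1).

Conversely, assume (2). Let $P\in\Lambda$, and let $e$ be a heaviest edge of $\Pi$ under $W+P$. Every assignment contains either $e$ or, by (2), an edge at least as heavy under $W+P$. Hence $\Pi$ remains optimal. ∎

Condition (2) is preserved when bounds are decreased, and it holds for the zero array. It is built from finitely many non-strict inequalities by unions and intersections, so it defines a compact subset of $[0,\infty]^{2|\mathcal E|}$. Maximising the continuous functions $\rho_1,\rho_2,\dots$ in turn shows that Problem 1 has a solution.

## 3. Bottleneck Assignment Sensitivity

We first recall Algorithm 2 of Michael et al. (2022). It maintains an array $\Lambda$, in which we call a bound *free* if it equals $\infty$ and *fixed* otherwise. For $e\in\Pi$, define auxiliary weights on the edges $f\ne e$ by

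$$
B_e[f]=\begin{cases}
(w_f-w_e)/2 & \text{if } \overline\lambda_e \text{ and } \underline\lambda_f \text{ are both free},\\
w_f-w_e-\underline\lambda_f & \text{if only } \overline\lambda_e \text{ is free},\\
w_f-w_e-\overline\lambda_e & \text{if only } \underline\lambda_f \text{ is free},\\
+\infty & \text{if both are fixed and (1) holds},\\
-\infty & \text{if both are fixed and (1) fails}.
\end{cases} \tag{3}
$$

The edge $e$ itself is omitted from its auxiliary problem, which we express by $B_e[e]=+\infty$.

> **Algorithm 1.** Start with every bound free, and repeat the following steps.
>
> 1. For each $e\in\Pi$, form $B_e$ and find a bottleneck edge $b_e$ for these weights.
> 2. Choose $\hat e\in\Pi$ minimising $B_e[b_e]$. Put $b=b_{\hat e}$ and $\tau=B_{\hat e}[b]$.
> 3. If $\tau=\infty$, return $\Lambda$.
> 4. Give the value $\tau$ to each of $\overline\lambda_{\hat e}$ and $\underline\lambda_b$ that is free.

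**Assumption 1.** In each iteration with $\tau<\infty$, the edge $b$ is the only bottleneck edge for $B_{\hat e}$.

The original theorem assumes unique bottleneck edges for all the auxiliary weights, which implies Assumption 1. Ties in the choice of $\hat e$ may be broken arbitrarily.

For $t\in[0,\infty]$, let $\Lambda^t$ be the array obtained from $\Lambda$ by giving every free bound the value $t$. The next lemma identifies what an iteration computes.

**Lemma 2.** *Let $B_e$ and $\tau$ be computed from an array $\Lambda$, and let $t\in[0,\infty]$.*

*(i) For $e\in\Pi$ and $f\neq e$, the array $\Lambda^t$ separates $(e,f)$ if and only if $t\le B_e[f]$. If $t=B_e[f]<\infty$, then $\Lambda^t$ satisfies (1) with equality.*

*(ii) The array $\Lambda^t$ is allowable if and only if $t\le\tau$.*

*Proof.* Substitute $t$ for the free bounds in (1). Solving for $t$ gives the first three lines of (3), and in the last two lines the inequality does not involve $t$. This proves (i).

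By (i) and Lemma 1, $\Lambda^t$ is allowable exactly when $t\le\max_{f\in M}B_e[f]$ for all $e\in\Pi$ and all assignments $M\not\ni e$. For $M\ni e$ this inequality holds automatically. Part (ii) follows, because Steps 1 and 2 compute

$$\tau=\min_{e\in\Pi}\ \min_M\ \max_{f\in M}B_e[f]. \qquad ∎$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 terminates and returns the unique lexicographically largest allowable array.*

*Proof.* Let $\Gamma$, with bounds $\underline\gamma_e,\overline\gamma_e$, be any solution of Problem 1. We show by induction that **every fixed bound of $\Lambda$ equals the corresponding bound of $\Gamma$**. Initially no bound is fixed.

Suppose that the claim holds at the start of an iteration. Let $t$ be the smallest bound of $\Gamma$ among the positions that are free in $\Lambda$, with $t=\infty$ if there are none. Then $\Lambda^t\le\Gamma$, so $\Lambda^t$ is allowable, and $t\le\tau$ by Lemma 2(ii). If $t<\tau$, then $\Lambda^\tau\succ\Gamma$, since the two arrays agree in the fixed positions and $\Lambda^\tau$ has the larger minimum over the others. This is impossible, as $\Lambda^\tau$ is allowable by Lemma 2(ii). Hence $t=\tau$, and

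$$\Lambda^\tau\le\Gamma. \tag{4}$$

If $\tau=\infty$, then $\Gamma$ is infinite in every free position, and the algorithm returns $\Lambda=\Gamma$.

Otherwise, let $M$ be a bottleneck assignment for $B_{\hat e}$. Its largest auxiliary weight is $\tau<\infty$, so $\hat e\notin M$. By Lemma 1, $\Gamma$ separates $(\hat e,f)$ for some $f\in M$. By (4), so does $\Lambda^\tau$, and Lemma 2(i) gives $B_{\hat e}[f]\ge\tau$. Since $f\in M$, we have $B_{\hat e}[f]=\tau$, and $f$ is a bottleneck edge for $B_{\hat e}$. Lemma 2(i) and (4) now give

$$w_f-w_{\hat e}=\overline\lambda^{\,\tau}_{\hat e}+\underline\lambda^{\tau}_f\le\overline\gamma_{\hat e}+\underline\gamma_f\le w_f-w_{\hat e}.$$

Together with (4), this forces

$$\overline\gamma_{\hat e}=\overline\lambda^{\,\tau}_{\hat e},\qquad \underline\gamma_f=\underline\lambda^\tau_f. \tag{5}$$

By Assumption 1, $f=b$. The values written in Step 4 are therefore those of $\Gamma$, which completes the induction.

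When $B_{\hat e}[b]$ is finite, (3) shows that at least one of $\overline\lambda_{\hat e},\underline\lambda_b$ is free. Each execution of Step 4 thus fixes a new bound, so the algorithm terminates and returns $\Gamma$. Since $\Gamma$ was an arbitrary solution, the solution is unique. ∎

**Remark 1.** Assumption 1 was used only after (5). If $\underline\lambda_b$ is already fixed, Step 4 changes only $\overline\lambda_{\hat e}$, and the first equality in (5) suffices. Uniqueness of the bottleneck edge is therefore needed only in iterations that fix a lower bound.

**Example 1.** Example 3 of Michael et al. (2022) has

$$W=\begin{bmatrix}2&91&63\\26&89&93\\48&60&71\end{bmatrix},\qquad \Pi=\{(1,3),(2,1),(3,2)\}.$$

Algorithm 1 runs as follows and stops in the sixth iteration.

| Iteration | $\hat e$ | Bottleneck edges for $B_{\hat e}$ | $\tau$ | Bounds set to $\tau$ |
|---|---|---|---|---|
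| 1 | $(1,3)$ | $(2,2)$ | 13 | $\overline\lambda_{13},\ \underline\lambda_{22}$ |
| 2 | $(1,3)$ | $(1,2)$ | 15 | $\underline\lambda_{12}$ |
| 3 | $(3,2)$ | $(1,2),(2,2)$ | 16 | $\overline\lambda_{32}$ |
| 4 | $(1,3)$ | $(2,3)$ | 17 | $\underline\lambda_{23}$ |
| 5 | $(2,1)$ | $(1,2),(2,2),(2,3)$ | 50 | $\overline\lambda_{21}$ |

The uniqueness assumption fails in iterations 3 and 5. Neither iteration fixes a lower bound, so Remark 1 shows that the output is nevertheless optimal.

## 4. Bottleneck Edge Sensitivity

The same argument gives the solution of the second problem of Michael et al. (2022), which is their Theorem 2. Let $e^*$ be a bottleneck edge for $W$. An array is *edge allowable* if $e^*$ is a bottleneck edge for $W+P$ whenever $P\in\Lambda$.

Delete $e^*$, and then repeatedly delete a bottleneck edge of the remaining graph until no assignment is left. Let $S$ be the set of edges deleted after $e^*$. Among the assignments containing $e^*$, let $\widehat\Pi$ be one whose weights, listed in non-increasing order, are lexicographically least. With $\min\varnothing=\infty$, put

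$$\overline\lambda_{e^*}=\min_{f\in S}\frac{w_f-w_{e^*}}2,\qquad \underline\lambda_f=w_f-w_{e^*}-\overline\lambda_{e^*}\quad(f\in S), \tag{6}$$

$$\underline\lambda_{e^*}=\min_{f\in\widehat\Pi\setminus\{e^*\}}\frac{w_{e^*}-w_f}2,\qquad \overline\lambda_f=w_{e^*}-w_f-\underline\lambda_{e^*}\quad(f\in\widehat\Pi\setminus\{e^*\}), \tag{7}$$

and let all other bounds be infinite.

**Theorem 2.** *If each edge of $S$ is the only bottleneck edge at the time of its deletion, then (6) and (7) define a lexicographically largest edge allowable array.*

*Proof.* The edge $e^*$ is a bottleneck edge exactly when every assignment avoiding it contains an edge at least as heavy, and it is a heaviest edge of some assignment. The worst perturbation for the first requirement raises $e^*$ and lowers all other edges. The worst for the second does the opposite. Hence $\Lambda$ is edge allowable if and only if both of the following hold:

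- **(a)** Condition (2) holds with $\{e^*\}$ in place of $\Pi$.
- **(b)** For some assignment $M\ni e^*$, the array separates $(f,e^*)$ for all $f\in M\setminus\{e^*\}$.

These conditions involve disjoint sets of bounds. Since common bounds do not affect a comparison, the two sets can be optimised separately.

For (a), note that Section 3 used allowability only through condition (2) and its validity for the zero array. It therefore applies with $\{e^*\}$ in place of $\Pi$. In each iteration of that run, $B_{e^*}$ is infinite on $e^*$ and on the edges already selected. On all other edges it is one strictly increasing function of $w_f$, namely $(w_f-w_{e^*})/2$ in the first iteration and $w_f-w_{e^*}-\overline\lambda_{e^*}$ afterwards. The run thus selects exactly the edges of $S$ and satisfies Assumption 1. The first of these edges is a lightest one, because deletions cannot lower the optimal value. The output is therefore (6), which is optimal by Theorem 1.

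For (b), there is no constraint if $|\mathcal V_2|=1$. Otherwise, fix an assignment $M$ in which $e^*$ is heaviest, as (b) requires. List its other edges $f_1,\dots,f_k$ so that the gaps $d_i=w_{e^*}-w_{f_i}$ are non-decreasing. The constraints are $\underline\lambda_{e^*}+\overline\lambda_{f_i}\le d_i$. The smallest of these bounds is at most $d_1/2$, and equality requires $\underline\lambda_{e^*}=d_1/2$. The best choice is then $\overline\lambda_{f_i}=d_i-d_1/2$, which gives the sorted list

$$(d_1/2,\ d_1/2,\ d_2-d_1/2,\ \dots,\ d_k-d_1/2).$$

This list increases lexicographically with $(d_1,\dots,d_k)$. Hence $M=\widehat\Pi$ is a best choice, and it yields (7). ∎

## 5. Computational Complexity

Algorithm 1 can fix at most $|\Pi|$ upper bounds and $|\mathcal E|$ lower bounds. It therefore makes at most $|\Pi|+|\mathcal E|+1$ iterations, each solving $|\Pi|$ bottleneck assignment problems. The algorithm is unchanged, so we refer to Michael et al. (2022) for the reuse of computations between iterations.

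In the first iteration every bound is free. Lemma 2(ii) then shows, with no uniqueness assumption, that the first value of $\tau$ is the stability radius of $\Pi$.

## 6. Conclusion

Each iteration of the sensitivity algorithm finds the highest common level that the free bounds can reach. An optimal array must reach that level too, and one tight inequality prevents it from going higher in the positions being fixed. This proves the theorem of Michael et al. (2022) under a slightly weaker assumption. The proof of Theorem 1 uses no property of matchings, so it applies to bottleneck problems over any family of non-empty subsets of a finite set. It does not settle how to choose between tied bottleneck edges when a lower bound is to be fixed.
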